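# The Bias of Nonparametric Score Estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

A score estimator that supplies training gradients is recomputed on every minibatch, so its variance averages out while its bias remains. We determine how small this bias can be under the source condition of order $r$ for which Zhou, Shi and Zhu (2020) proved the error bound $M^{-(2r+1)/(4r+4)}$ from $M$ samples. Within their framework, the best worst-case bias has exact order $M^{-(2r+1)/(2r+3)}$, because of an obstruction that is absent from regression. Over all estimators, it is $M^{-(2r+1)/2}$ if the variance is bounded and $M^{-(2r+1)}$ if it is unrestricted. A one-pass estimator attains both rates and the whole trade-off between them. It follows that their error bound is minimax optimal, and that their $\nu$-method has the lowest possible polynomial degree.

## 1. Introduction

Kernel estimators of the score $\nabla\log p$ make it possible to train models that can be sampled but not evaluated. Zhou, Shi and Zhu (2020), hereafter ZSZ, showed that the main such estimators are forms of regularized vector-valued regression. They proved a common error bound and proposed an accelerated iterative estimator.

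Their bound describes a single estimate. In their autoencoder experiments, however, a new estimate is computed from 64 samples at each training step, and recent generative models also re-estimate scores on minibatches (Yuan et al., 2026). If the samples move along a field $v$, the systematic error in the entropy gradient is $\langle\mathbb E\hat s-\nabla\log p,v\rangle_\rho$, up to sign. Its largest value over unit fields is the bias of $\hat s$.

We ask how far the bound of ZSZ can be improved, both for the error and for the bias. Our contributions are as follows.

- We find the exact bias exponent of the ZSZ framework. The lower bound covers all their regularizers and both out-of-sample extensions.
- We find the optimal bias–variance trade-off over all estimators, up to constants. It is attained at the cost of one kernel matrix–vector product.
- We deduce that neither the error rate of ZSZ nor the degree of their $\nu$-method can be improved.
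- We show that the ultimate limit $M^{-(2r+1)}$ persists on connected domains, where the score determines the density. For $r=0$ it holds for the diagonal inverse multiquadric (IMQ) kernel of their experiments.

**Notation.** The measure $\rho$ has density $p$ on an open set $\mathcal X\subset\mathbb R^d$, and $s_p=\nabla\log p$. The matrix-valued kernel $\mathcal K$ has a separable RKHS $\mathcal H$ and is normalized so that $\operatorname{tr}\mathcal K(x,x)\le1$. We write $\|\cdot\|$ for the norm of $\mathcal H$ and for operator norms, and $\|\cdot\|_\rho$ for the $L^2(\rho)$ norm. Throughout, $r\ge0$ and $q=\lceil r+1/2\rceil$. Constants $c,C$, and those hidden in $\lesssim$, do not depend on the sample size, the variance budget or $\lambda$.

## 2. Background

### 2.1 Spectral Score Estimators

Define $L_x$ and $\xi_x$ by $\langle f,L_xg\rangle=f(x)^{\mathsf T}g(x)$ and $\langle\xi_x,f\rangle=\operatorname{div}f(x)$. Then $L_x\succeq0$ and $\operatorname{tr}L_x\le1$. Let $L,\zeta$ be their expectations, and $\hat L,\hat\zeta$ their averages over i.i.d. samples $x^1,\dots,x^M$. Note that $\|f\|_\rho=\|L^{1/2}f\|$.

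Let $\mathcal P_r$ be the class of positive $C^1$ densities for which integration by parts is valid, meaning $Ls_p=-\zeta$, and
$$\mathbb E\|\xi_x\|^2\le R^2,\qquad s_p=L^rf_0\ \text{ with }\ \|f_0\|\le R .$$
Our upper bounds need nothing else. In our lower bounds $R$ is a sufficiently large constant. The examples have bounded $\xi_x$ and satisfy all the smoothness, boundary and moment conditions of ZSZ (their Assumptions B.1–B.5).

The *spectral estimators* of ZSZ are
$$\hat s^g_\lambda=-g_\lambda(\hat L)\hat\zeta. \tag{1}$$
We call a measurable $g_\lambda$ a *regularizer* if, for some constants $B,\tau>0$,
$$|g_\lambda(\sigma)|\le B/\lambda\ \text{ on }[0,1],\qquad |1-\sigma g_\lambda(\sigma)|\le B(\lambda/\sigma)^\tau\ \text{ on }(0,1]. \tag{2}$$
This includes Tikhonov regularization, its truncated version, spectral cut-off, the Landweber iteration and the $\nu$-method. For regularizers of sufficient qualification, Theorem 4.2 of ZSZ gives the rate $M^{-(2r+1)/(4r+4)}$ in $\|\cdot\|_\rho$ and the rate $M^{-r/(2r+2)}$ in $\mathcal H$.

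We write $\hat s^{g,+}_\lambda(x)$ for (1) computed from $x,x^2,\dots,x^M$ and evaluated at $x$. This is the out-of-sample extension of Li and Turner (2018). By symmetry, it also describes the use of (1) at its own sample points.

### 2.2 Related Work

**Score estimation.** The estimators of Sriperumbudur et al. (2017), Li and Turner (2018) and Shi et al. (2018) are instances of (1). Minimax risks are known for smoothness and shape-constrained classes (Wibisono et al., 2024; Dou et al., 2024; Lewis et al., 2025). These results concern the total error, on classes other than $\mathcal P_r$. We know of no earlier determination of the smallest bias.

**Bias in kernel regression.** Bias limits the averaging of local estimators (Zhang et al., 2015). Shamir et al. (2014) bound it from below for regularized empirical risk minimization. The closest upper bounds are those of Lin and Cevher (2018) for averaged stochastic gradient runs. They are optimal up to logarithms for $r\le1/2$, in our notation, and their analysis saturates beyond that.

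**Techniques.** Lower bounds on bias–variance trade-offs were studied by Low (1995) and Derumigny and Schmidt-Hieber (2023). We use the covariance inequality of Barankin (1949) together with moment matching (Lepski et al., 1999). The logarithmic gain from Chebyshev polynomials is the mechanism that Wu and Yang (2019) used for support size estimation. Our variance recursion is standard for stochastic gradient methods (see Ying and Pontil, 2008), and extrapolation in the ridge parameter appears in Bach (2021).

## 3. Sequential Score Estimators

An *estimator* is any measurable map from the sample to vector fields with $\mathbb E\|\hat s\|_\rho<\infty$ on $\mathcal P_r$. It need not take values in $\mathcal H$. Its worst-case bias and variance are
$$\mathsf b(\hat s)=\sup_{p\in\mathcal P_r}\|\mathbb E\hat s-s_p\|_\rho,\qquad \mathsf v(\hat s)=\sup_{p\in\mathcal P_r}\mathbb E\|\hat s-\mathbb E\hat s\|_\rho^2 .$$

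### 3.1 Using Each Sample Once

In (1), the same sample appears in both $\hat L$ and $\hat\zeta$. To prevent a sample from interacting with itself, we give each Landweber step its own sample:
$$s_0=0,\qquad s_m=s_{m-1}-\eta\,(L_{x^m}s_{m-1}+\xi_{x^m}).$$
For an integer $1\le n\le M/q$, let $\ell=\lfloor M/(qn)\rfloor$ and let $T_n$ be the Chebyshev polynomial. Define weights $w_m$ and the *sequential estimator* by
$$Q(z)=\left(\frac{1-T_n(z^\ell)}{\ell n^2(1-z)}\right)^{q}=\sum_{m=0}^{M-1}w_mz^m,\qquad \hat s_{\eta,n}=\sum_{m=0}^{M-1}w_ms_m .$$
For $n=1$ this is a weighted average of the iterates. Larger $n$ gives an acceleration like that of the $\nu$-method, at the price of variance.

**Theorem 3.1.** *For every kernel and $0<\eta\le1/2$,*
$$\mathsf b(\hat s_{\eta,n})\le R\left(\frac{4q}{\eta Mn}\right)^{r+1/2},\qquad \mathsf v(\hat s_{\eta,n})\le16qR^2\,\eta\,n\,9^{q(n-1)} .$$

The proof is in Appendix A.1.

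### 3.2 Scalability

The vectors $s_{m-1}(x^m)$ determine all the iterates, and they are found by forward substitution. This visits each pair of samples once. For radial curl-free kernels, the structure noted in ZSZ (Example 3.8) makes the total cost $O(M^2d)$, which is that of a single $\nu$-method iteration.

## 4. Theoretical Properties

**Table 1.** Smallest worst-case bias. Each rate is attained for every kernel and cannot be improved for the kernel $\mathcal K_*$.

| Estimators allowed | Bias | Case $r=0$ |
|---|---|---|
| Spectral estimators (1) | $M^{-(2r+1)/(2r+3)}$ | $M^{-1/3}$ |
| All, with bounded variance | $M^{-(2r+1)/2}$ | $M^{-1/2}$ |
| All | $M^{-(2r+1)}$ | $M^{-1}$ |

Here $\mathcal K_*$ is one fixed smooth kernel on a union of planar annuli, and its RKHS consists of gradient fields (Appendix B). We begin with the framework of ZSZ.

**Theorem 4.1 (Spectral estimators).** *Let $\lambda_*=M^{-2/(2r+3)}$.*

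*(a) For every kernel, the iterated Tikhonov regularizer defined by $1-\sigma g_\lambda(\sigma)=\prod_{i=1}^q\frac{i\lambda}{\sigma+i\lambda}$ satisfies $\mathsf b(\hat s^g_{\lambda_*})\lesssim M^{-(2r+1)/(2r+3)}$.*

*(b) For $\mathcal K_*$, every regularizer, all large $M$ and every deterministic $\lambda\in[e^{-M^{1/4}},1]$,*
$$\min\{\mathsf b(\hat s^g_\lambda),\ \mathsf b(\hat s^{g,+}_\lambda)\}\gtrsim M^{-(2r+1)/(2r+3)} .$$

*Proof outline.* A large $\lambda$ causes shrinkage bias. For small $\lambda$ we construct a path of densities $p_t$, all with score zero, along which an empirical eigenvalue $\hat\sigma$ and the corresponding coefficient $A$ of (1) satisfy
$$\mathbb E_tA=-\frac1M\frac{d}{dt}\mathbb E_tg_\lambda(\hat\sigma).$$
The population eigenvalue changes by a constant factor along the path. A regularizer must approximate $1/\sigma$, so the derivative is large somewhere. The full proofs are in Appendices A.2 and C. ∎

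**Remark (Regression).** A spectral regression estimator is exactly unbiased when the target is zero, because label noise is centered given the inputs. In score estimation the noise is a function of the inputs. This is where the two problems differ, although they share an error bound.

Next we allow arbitrary estimators. Put $V_0=M^{-(2r+1)/(2r+2)}$ and
$$N(M,V)=\begin{cases}MV,&V_0\le V\le1,\\ M\min\{M,\log(eV)\},&1\le V\le\infty .\end{cases}$$

**Theorem 4.2 (All estimators).** *Let $V_0\le V\le\infty$.*

*(a) For every kernel and $M\ge q$, some sequential estimator has $\mathsf v\le V$ and $\mathsf b\lesssim N(M,V)^{-(r+1/2)}$.*

*(b) For $\mathcal K_*$ and $M\ge1$, every estimator with $\mathsf v\le V$ has $\mathsf b\gtrsim N(M,V)^{-(r+1/2)}$.*

The two ends of this trade-off show that two results of ZSZ are sharp.

**Corollary 4.3 (Error bound).** *For $\mathcal K_*$ and every estimator, there is $p\in\mathcal P_r$ under which, with probability at least $c$,*
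$$\|\hat s-s_p\|_\rho\ge cM^{-(2r+1)/(4r+4)} .$$
*If $\hat s$ takes values in $\mathcal H$, then $\|\hat s-s_p\|\ge cM^{-r/(2r+2)}$ on the same event.*

Say that an estimator has *degree $t$* if it is a finite sum of estimators that each depend on at most $t$ of the samples.

**Corollary 4.4 ($\nu$-method).** *For $\mathcal K_*$, every estimator of degree $t$ has $\mathsf b\gtrsim t^{-(2r+1)}$. Hence a root mean squared error of order $M^{-(2r+1)/(4r+4)}$ requires $t\gtrsim M^{1/(4r+4)}$.*

*Proof.* Relabel the samples in each summand so that only $x^1,\dots,x^t$ occur. This preserves the mean. Now apply Theorem 4.2(b) with $t$ samples and $V=\infty$. ∎

The $t$-th iterate of the $\nu$-method has degree $t$, and the tuning of ZSZ stops it at $t\asymp M^{1/(4r+4)}$. The corollary shows that no data-independent momentum scheme, preconditioner or change of kernel can stop sooner by more than a constant factor. It does not cover conjugate gradients, whose coefficients depend on the data.

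The domain of $\mathcal K_*$ is disconnected, so mass can move without changing the score. On a connected domain this is impossible, and the source condition restricts the sampling distribution itself. The limit on the bias nevertheless survives.

**Theorem 4.5 (Connected domains).** *Consider either of the following settings.*

*(i) $r=0$, $\mathcal X=\mathbb R^d$ for any $d$, and $\mathcal K(x,y)=d^{-1}(1+|x-y|^2)^{-1/2}I_d$.*

*(ii) $r>0$, $\mathcal X=\mathbb R$, and $\mathcal K(x,y)=\frac14(1+\Delta)e^{-\Delta}$ with $\Delta=|\operatorname{arsinh}x-\operatorname{arsinh}y|$.*

*For large $M$ and $1\le V\le\infty$, every estimator with $\mathsf v\le V$ has*
$$\mathsf b\gtrsim\big(M\min\{M,\log(eMV)\}\big)^{-(r+1/2)} .$$

This matches Theorem 4.2(a) up to constants when $V\ge M^\varepsilon$ for a fixed $\varepsilon>0$, including $V=\infty$. For all $V\ge1$ it matches up to logarithms.

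## 5. Conclusion

The error bound of ZSZ cannot be improved under their assumptions, but the bias can be made as small as its fourth power, and no smaller. Changing the regularizer recovers only part of this gap. Using each sample once gives the optimal bias at every variance budget $V\ge V_0$. We leave open the exact bias of spectral estimators with translation-invariant kernels or a data-dependent $\lambda$.

## A. Upper Bounds

### A.1 Proofs of Theorems 3.1 and 4.2(a)

Let $U(z)=\ell^{-1}\sum_{i<\ell}z^i$ and $F(z)=(1-T_n(z))/(n^2(1-z))$, so that $Q(z)=(U(z)F(z^\ell))^q$. The polynomial $F$ has degree $n-1$, satisfies $F(1)=1$, and takes values in $[0,1]$ on $[-1,1]$. Hence $\deg Q<M$, $Q(1)=1$, and
$$0\le Q(1-\eta\sigma)\le\min\{1,\ 2/(\eta\ell n^2\sigma)\}^q\qquad(0<\sigma\le1).$$

**Bias.** Since $\zeta=-Ls_p$, we have $\mathbb Es_m=s_p-(I-\eta L)^ms_p$. Therefore
$$\|\mathbb E\hat s_{\eta,n}-s_p\|_\rho=\|L^{r+1/2}Q(I-\eta L)f_0\|\le R\,(2/(\eta\ell n^2))^{r+1/2}.$$
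The bias bound follows from $\ell\ge M/(2qn)$.

**Variance.** The centered iterate $u_m=s_m-\mathbb Es_m$ satisfies
$$u_m=u_{m-1}-\eta(L_{x^m}u_{m-1}+\epsilon_m),$$
where $\epsilon_m$ is the centered version of $L_{x^m}\mathbb Es_{m-1}+\xi_{x^m}$. It is independent of $u_{m-1}$, and $\mathbb E\|\epsilon_m\|^2\le4R^2$ because $\|\mathbb Es_{m-1}\|\le R$. Using $L_x^2\preceq L_x$ and $\eta\le1/2$,
$$\mathbb E\|u_m\|^2\le\mathbb E\|u_{m-1}\|^2-\eta\,\mathbb E\|u_{m-1}\|_\rho^2+8\eta^2R^2 .$$
Summing gives $\sum_{m<M}\mathbb E\|u_m\|_\rho^2\le8\eta MR^2$. By Cauchy–Schwarz, $\mathsf v\le8\eta MR^2\sum_mw_m^2$.

On the unit circle $|U|\le1$, and Bernstein's growth inequality for polynomials bounded on $[-1,1]$ gives $|F|\le(1+\sqrt2)^{n-1}\le3^{n-1}$. The mean of $|U|^2$ on the circle is $1/\ell$. Parseval's identity now yields $\sum_mw_m^2\le9^{q(n-1)}/\ell$, which proves Theorem 3.1.

For Theorem 4.2(a), let $\eta_0=\min\{1/2,1/(16qR^2)\}$. If $V\le1$, take $n=1$ and $\eta=\eta_0V$. If $V\ge1$, take $\eta=\eta_0$ and the largest $n\le M/q$ with $n9^{q(n-1)}\le V$. This $n$ is of order $\min\{M,\log(eV)\}$. ∎

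### A.2 Proof of Theorem 4.1(a)

Let $\hat s_\lambda=-(\hat L+\lambda)^{-1}\hat\zeta$ and $s_\lambda=(L+\lambda)^{-1}Ls_p$. By partial fractions, $g_\lambda(\sigma)=\sum_{i\le q}\omega_i/(\sigma+i\lambda)$, where the $\omega_i$ depend only on $q$. Also
$$\|g_\lambda(L)Ls_p-s_p\|_\rho\le R(q\lambda)^{r+1/2}.$$
Since $\lambda_*^{r+1/2}=1/(M\lambda_*)$, it suffices to prove
$$\|\mathbb E\hat s_\lambda-s_\lambda\|_\rho\lesssim\frac1{M\lambda}\qquad\text{for }\lambda\ge M^{-2/3}. \tag{3}$$

The vector $\epsilon_x=\xi_x+(L_x+\lambda)s_\lambda$ is centered, with $\mathbb E\|\epsilon_x\|^2\le4R^2$. Put $\hat L'=\hat L-L_{x^1}/M$ and $v=(\hat L+\lambda)^{-1}\epsilon_{x^1}$. By symmetry, the resolvent identity, and the independence of $\hat L'$ and $x^1$,
$$\mathbb E\hat s_\lambda-s_\lambda=-\mathbb Ev=\frac1M\mathbb E\big[(\hat L'+\lambda)^{-1}L_{x^1}v\big].$$
Pair this with $L^{1/2}e$ for a unit vector $e$. The result is $M^{-1}\mathbb E[f(x^1)^{\mathsf T}v(x^1)]$, where $f=(\hat L'+\lambda)^{-1}L^{1/2}e$ is independent of $x^1$. Since $|v(x^1)|\le\|\epsilon_{x^1}\|/\lambda$, Cauchy–Schwarz gives
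$$\|\mathbb E\hat s_\lambda-s_\lambda\|_\rho\le\frac{2R}{M\lambda}(\mathbb E\Gamma^2)^{1/2},\qquad\Gamma=\|L^{1/2}(\hat L'+\lambda)^{-1}L^{1/2}\| .$$

Let $S=L+\lambda$ and $W=\|S^{-1/4}(L-\hat L')S^{-1/4}\|$. Then $L-\hat L'\preceq WS^{1/2}\preceq(S+W^2)/2$. This implies $S\preceq(2+W^2/\lambda)(\hat L'+\lambda)$, so $\Gamma\le2+W^2/\lambda$.

Put $Y_m=S^{-1/4}L_{x^m}S^{-1/4}$ and $Z_m=Y_m-\mathbb EY_m$. We have $\operatorname{tr}Y_m\le\lambda^{-1/2}$ and $\mathbb EZ_m^2\preceq\lambda^{-1/2}\mathbb EY_m\preceq\lambda^{-1/2}L^{1/2}$. Expanding the fourth power and using $\operatorname{tr}(Z_1Z_2Z_1Z_2)\le\operatorname{tr}(Z_1^2Z_2^2)$,
$$\mathbb E\operatorname{tr}\Big(\sum_{m\ge2}Z_m\Big)^4\le M\,\mathbb E\operatorname{tr}Z_1^4+3M^2\operatorname{tr}(\mathbb EZ_1^2)^2\le\frac{16M}{\lambda^2}+\frac{3M^2}{\lambda}.$$
Finally, $MW\le1+\|\sum_{m\ge2}Z_m\|$. Hence $\mathbb EW^4\lesssim M^{-4}+M^{-3}\lambda^{-2}+M^{-2}\lambda^{-1}\lesssim\lambda^2$, so $\mathbb E\Gamma^2\lesssim1$ and (3) follows. ∎

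## B. The Kernel $\mathcal K_*$

**One cell.** Let $h(u)=(u-1)(2-u)$ on $[1,2]$. The map $u\mapsto u+h(u)/2$ is a diffeomorphism of $[1,2]$, so we can define $\tilde h$ by $\tilde h(u+h(u)/2)=h(u)$.

A *cell* consists of three separated copies $D_0,D_1,D_2$ of the annulus $\{1<|x|<2\}\subset\mathbb R^2$. Let $\phi$ be the radial vector field with profiles $h,\tilde h,-h$ on these three annuli. It is the gradient of a bounded function $\Phi$, vanishes on the boundary, and satisfies $|\phi|\le1$.

For bounded measurable $F$, let $\alpha_i(F)$ and $\beta_i(F)$ be the averages over $D_i$ of $F(|\phi|^2)$ and $F(|\phi|^2)\operatorname{div}\phi$. In polar coordinates,
$$\alpha_0(F)=\tfrac13\int_1^2F(h^2)\,d(u^2),\qquad\beta_0(F)=\tfrac23\int_1^2F(h^2)\,d(uh).$$
On $D_1$ the same formulas hold with $u$ replaced by $u+h/2$ inside the differentials. Since $\int_1^2F(h^2)\,d(h^2)=0$, we obtain
$$\alpha_1=\alpha_0+\beta_0/2,\qquad\beta_1=\beta_0,\qquad\alpha_2=\alpha_0,\qquad\beta_2=-\beta_0. \tag{4}$$
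For $F$ equal to the identity, integration by parts gives $\beta_0(F)=\frac49\int h^3>0$.

**The kernel.** Let $\mathcal X$ be the union of separated cells $C_0,C_1,\dots$, equally spaced along a line. Let $\phi_j$ be the copy of $\phi$ on $C_j$, extended by zero, and set
$$\mathcal K_*(x,y)=\sum_{j\ge1}\phi_j(x)\phi_j(y)^{\mathsf T}.$$
The fields $\phi_j$, $j\ge1$, form an orthonormal basis of $\mathcal H$. For $x\in C_j$ with $j\ge1$, we have $L_x=|\phi_j(x)|^2\,\phi_j\otimes\phi_j$ and $\xi_x=\operatorname{div}\phi_j(x)\,\phi_j$. Both vanish on $C_0$.

**The densities.** Let $\pi_0$ be a probability density on the cell that is constant on each annulus and gives each mass at least $1/4$. For $|a|\le1$, let $\pi_a\propto\pi_0e^{a\Phi}$. Then $\pi_a\ge c$ and $|\pi_a/\pi_0-1|\le C|a|$.

Given positive $\theta_1,\dots,\theta_J$ with sum at most $1/4$, put $p=\theta_j\pi_{a_j}$ on $C_j$. On cells $j>J$ put $p=\lambda2^{-j-2}\pi_0$, where $\lambda\le1$ is the parameter of the proof at hand. The remaining mass, at least $1/2$, is spread uniformly over $C_0$.

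Then $s_p=\sum_{j\le J}a_j\phi_j$, and $L$ is diagonal, with $j$-th eigenvalue in $[c\theta_j,\theta_j]$ for $j\le J$. The divergence theorem gives $Ls_p=-\zeta$. Thus, for a constant $c_0>0$,
$$\sum_{j\le J}a_j^2\theta_j^{-2r}\le c_0^2\quad\Longrightarrow\quad p\in\mathcal P_r. \tag{5}$$
For any field $f$, write $[f]_j=\int f^{\mathsf T}\phi_j\,dx\big/\int|\phi_j|^2dx$. Cauchy–Schwarz gives
$$\|f\|_\rho^2\ge c\sum_{j\le J}\theta_j[f]_j^2. \tag{6}$$

## C. Proof of Theorem 4.1(b)

Fix a cell $j\le J$, write $g=g_\lambda$, and put
$$\hat\sigma=\frac1M\sum_m|\phi_j(x^m)|^2,\qquad\hat z=\frac1M\sum_m\operatorname{div}\phi_j(x^m).$$
The $j$-th coefficient of (1) is $A=-g(\hat\sigma)\hat z$. Let primes denote omission of the term $m=1$, and define
$$G(u)=\mathbb E\,g(\hat\sigma'+u/M),\qquad H(u)=\mathbb E[g(\hat\sigma'+u/M)\hat z'].$$
On $C_j$ we then have
$$\mathbb E\hat s^{g,+}_\lambda=-\big(H(|\phi_j|^2)+M^{-1}G(|\phi_j|^2)\operatorname{div}\phi_j\big)\phi_j. \tag{7}$$
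At corresponding points of $D_0$ and $D_2$, the values of $|\phi_j|$ agree and the divergences are opposite. Apply $(y+z)^2+(y-z)^2=2y^2+2z^2$ to (7) at such pairs. It shows that $C_j$ contributes at least
$$c\,\theta_j\int_{D_0}\Big[\big(a_j+H(|\phi|^2)\big)^2+M^{-2}G(|\phi|^2)^2(\operatorname{div}\phi)^2\Big]|\phi|^2\,dx \tag{8}$$
to the squared bias of $\hat s^{g,+}_\lambda$.

**Case $\lambda>\lambda_*$.** Take $J=1$, $\theta_1=\varepsilon\lambda_*$ and $a_1=a=c_0\theta_1^r$. Let $\pi_0$ give masses $(\frac14,\frac14,\frac12)$ to the three annuli. By (4), $\int F(|\phi|^2)\operatorname{div}\phi\,\pi_0=0$ for every $F$. Hence
$$\Big|\int F(|\phi|^2)\operatorname{div}\phi\ \pi_a\Big|\le Ca\sup|F| .$$
Apply this to each term of $\hat z$ or $\hat z'$, with the other samples fixed. It gives $|\mathbb EA|,\ |H|\le C\theta_1aB/\lambda$, which is at most $a/2$ for a small constant $\varepsilon$. By (6) and (8), both biases are at least $c\sqrt{\theta_1}\,a\gtrsim\lambda_*^{r+1/2}$.

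**Case $\lambda\le\lambda_*$.** Take $\theta=K\lambda_*$ for a large constant $K$. Use $J=\lfloor1/(4\theta)\rfloor$ cells of mass $\theta$, with all $a_j=0$, so that $s_p=0$. For $t\in[0,\frac14]$, let $\pi_0^t$ give masses $(\frac12-t,\frac14+t,\frac14)$ to the annuli. By (4),
$$\frac d{dt}\int F(|\phi|^2)\,\pi_0^t=\frac{\beta_0(F)}2=\int F(|\phi|^2)\operatorname{div}\phi\ \pi_0^t .$$
In particular, $m_t=\int|\phi|^2\pi_0^t$ is strictly increasing. Applying the identity to each sample in turn, through the product rule, gives
$$\frac d{dt}\mathbb E_tg(\hat\sigma)=M\,\mathbb E_t[g(\hat\sigma)\hat z]=-M\,\mathbb E_tA. \tag{9}$$

Fix a small $\varepsilon>0$. We claim that for large $K$, and then large $M$,
$$|\theta m_tG(u)-1|\le\varepsilon\qquad\text{for all }u\in[0,1],\ t\in[0,\tfrac14]. \tag{10}$$
By the Chernoff bound, $\sigma=\hat\sigma'+u/M$ is within relative error $\varepsilon/4$ of $\theta m_t$, except with probability $2e^{-cM\theta}$. When it is, (2) gives $|\sigma g(\sigma)-1|\le\varepsilon/4$ for large $K$. The exceptional event contributes at most $2(1+B/\lambda)e^{-cM\theta}$. This tends to zero because $M\theta\ge M^{1/3}$ and $\lambda\ge e^{-M^{1/4}}$, which proves (10).

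The mean $\mathbb E_tg(\hat\sigma)$ is an average of values of $G$. For small $\varepsilon$, (10) therefore gives $\mathbb E_0g(\hat\sigma)-\mathbb E_{1/4}g(\hat\sigma)\ge c/\theta$. By (9), some $t$ has $\mathbb E_tA\ge c/(M\theta)$, and the same $t$ works in all $J$ cells.

Since $J\theta\ge1/8$, (6) gives $\mathsf b(\hat s^g_\lambda)\gtrsim1/(M\theta)$. Equations (8) and (10) give the same bound for $\hat s_\lambda^{g,+}$. In both cases the bound has order $M^{-(2r+1)/(2r+3)}$. ∎

## D. Lower Bounds for Arbitrary Estimators

The proofs in this section use Lemmas E.1 and E.2.

### D.1 Proof of Theorem 4.2(b)

Fix $\pi_0$ and $0<\lambda\le\Theta\le1/4$. Put $J=\lfloor1/(4\Theta)\rfloor$ and $a=c_1\lambda^r\sqrt\Theta$, where $c_1\le c_0$ is small. By (5), every choice of $\theta_j\in[\lambda,\Theta]$ and $|a_j|\le a$ gives a density in $\mathcal P_r$.

Let $\mu$ be a signed measure on $[\lambda,\Theta]$ with total variation $1$ and total mass at least $1/4$. Set $\bar\mu=\mu\otimes\frac12(\delta_a-\delta_{-a})$, which has total mass zero. Draw the pairs $(\theta_j,a_j)$ independently from $\frac12|\bar\mu|+\frac12\delta_{(\Theta,0)}$.

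Let $A_j=[\hat s]_j$. Fix all pairs except the $j$-th, and apply Lemma E.1 with reference parameter $(\Theta,0)$. Since $\int a_j\,d\bar\mu\ge a/4$,
$$\frac a4\le\int|\mathbb EA_j-a_j|\,d|\bar\mu|+\chi\,\big(\operatorname{Var}_{(\Theta,0)}A_j\big)^{1/2}.$$
Here $\chi$ is taken to be its largest value over the other pairs. Square this inequality, average over those pairs, sum over $j$, and use (6). We obtain
$$Ja^2\lesssim\mathsf b^2/\lambda+\chi^2V/\Theta,$$
where the last term is absent if $\chi=0$. As $J\ge1/(8\Theta)$, there is $c_2>0$ such that
$$\chi=0\ \text{ or }\ \chi^2V\le c_2a^2\quad\Longrightarrow\quad\mathsf b^2\gtrsim\lambda Ja^2\gtrsim\lambda^{2r+1}. \tag{11}$$

It remains to bound $\chi$. Let $M_0\ge1/2$ be the reference mass of $C_0$. The parameter $(\theta,\alpha)$ has likelihood ratio $1+u$, where $u=\theta\pi_\alpha/(\Theta\pi_0)-1$ on $C_j$, $u=(\Theta-\theta)/M_0$ on $C_0$, and $u=0$ elsewhere. Hence
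$$\langle u,u'\rangle=\beta(\Theta-\theta)(\Theta-\theta')+\frac{\theta\theta'}\Theta\,\kappa(\alpha,\alpha'), \tag{12}$$
where $\beta=1/\Theta+1/M_0\le2/\Theta$ and $\kappa=\int(\pi_\alpha-\pi_0)(\pi_{\alpha'}-\pi_0)/\pi_0$. We have $|\kappa|\le C_1a^2$, and we choose $c_1$ so that $C_1c_1^2\le1$.

**Case $V_0\le V\le1$.** Take $\lambda=\Theta=c_3/(MV)$ with $c_3\le1/4$, and $\mu=\delta_\lambda$. The condition $V\ge V_0$ gives $M\lambda^{2r+2}\le1$, so $C_1M\lambda a^2\le1$. Therefore
$$\chi^2\le(1+C_1\lambda a^2)^M-1\le2C_1M\lambda a^2=2C_1c_3a^2/V .$$
For small $c_3$, (11) applies.

**Case $V\ge1$.** For a large constant $C_2$, take
$$n=\min\{M,\lceil\log_2(C_2V)\rceil\},\qquad\Theta=\frac n{20M},\qquad\lambda=\frac\Theta{20n^2}=\frac1{400Mn}.$$
Apply Lemma E.2 to $\psi(\theta)=\mathbf 1_{\{\theta>0\}}$ with $\delta=1$. Delete the atom at zero and renormalize. This gives an admissible $\mu$ that annihilates $\theta,\dots,\theta^n$.

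Expand $(1+\langle u,u'\rangle)^M=\sum_i\binom Mi\langle u,u'\rangle^i$ using (12). Terms without a factor $\kappa$ do not depend on $\alpha$, so they integrate to zero. Every other term with $i\le n$ is a polynomial in $\theta$ of degree at most $n$ that vanishes at zero, so it also integrates to zero. The remaining terms give
$$\chi^2\le C_1a^2\sum_{n<i\le M}\binom Mi(3\Theta)^i\le C_1a^2\sum_{n<i\le M}\Big(\frac{3e}{20}\Big)^i .$$
This is zero if $n=M$. Otherwise it is at most $C_1a^22^{-n}\le C_1a^2/(C_2V)$. Again (11) applies. ∎

### D.2 Proof of Corollary 4.3

Use the family of D.1 with $V=V_0$, so that $\lambda\asymp M^{-1/(2r+2)}$ and $a^2\asymp V_0$. Let $\tilde s=\sum_{j\le J}\tilde A_j\phi_j$, where $\tilde A_j$ is $A_j$ clipped to $[-a,a]$. By (6),
$$\|\tilde s-s_p\|_\rho^2\le\min\{a^2,\ C\|\hat s-s_p\|_\rho^2\}.$$
The proof in D.1 uses only this family. So for some member of it, $\tilde s$ has either variance above $V_0$ or squared bias at least $cV_0$.

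Thus $\|\tilde s-s_p\|_\rho^2$ is at most $CV_0$ and has mean at least $cV_0$. It therefore exceeds $cV_0/2$ with probability at least $c/(2C)$. The bound in $\mathcal H$ follows because $\|L\|\le\lambda$ throughout the family. ∎

### D.3 Proof of Theorem 4.5

For each small $\lambda$ we construct densities $p_\theta=(1-\theta)p_0+\theta p_1\in\mathcal P_r$, $0\le\theta\le1/20$, and a linear functional $\Lambda$. The function $\psi(\theta)=\Lambda(s_{p_\theta})$ will be continuous and will satisfy
$$|\Lambda f|\le C\lambda^{-(r+1/2)}\|f\|_{\rho_\theta},\qquad|\psi|\le1,\qquad|\psi(\lambda)-\psi(0)|\ge\delta, \tag{13}$$
with $C$ and $\delta\in(0,1]$ independent of $\lambda$.

**Why this suffices.** Take $n=\min\{M,\lceil C'\log(eMV)\rceil\}$, $\Theta=n/(20M)$ and $\lambda=\delta/(400Mn)$. Let $\mu$ be given by Lemma E.2. With reference density $p_\Theta$,
$$\langle u_\theta,u_{\theta'}\rangle=\beta(\Theta-\theta)(\Theta-\theta'),\qquad\beta=\int\frac{(p_1-p_0)^2}{p_\Theta}\le\frac1\Theta+\frac1{1-\Theta}\le\frac2\Theta .$$
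Expanding as in D.1 gives $\chi^2\le2^{-n}$, and $\chi=0$ if $n=M$. Lemma E.1, applied to $\Lambda\hat s$, yields
$$\delta/4\le C\lambda^{-(r+1/2)}\big(\mathsf b+\chi\sqrt V\big).$$
Since $\lambda\gtrsim M^{-2}$, the variance term contributes at most $\delta/8$ when $C'$ is large. Hence $\mathsf b\gtrsim\lambda^{r+1/2}$.

In both settings we take $p_0=(1-\lambda')\bar p+\lambda'\pi$, where $\lambda'=\lambda/(1-\lambda)$, $\bar p$ is a background density and $\pi$ is a bump. The density $p_1$ is a shifted bump. At $\theta=\lambda$ the two bumps have equal weight.

**Setting (i).** Let $\pi(x)\propto(w^2+|x|^2)^{-d}$, with $w$ a large constant. Put $p_1=\pi(\cdot-we_1)$ and $\bar p=\pi(\cdot-z)$. Let $\Lambda f$ be a small constant times the integral of $f_1$ over the ball with center $we_1/2$ and radius $w/4$.

On this ball $p_\theta\ge c\lambda$, and everywhere $|s_{p_\theta}|\le\sup|\nabla\log\pi|$. As $|z|\to\infty$, $\psi(0)$ tends to a negative constant, while $\psi(\lambda)\to0$ by reflection symmetry. A distant $z$ therefore gives (13).

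It remains to bound $\|s_p\|$ uniformly over mixtures $p$ of three translates $\pi(\cdot-z_i)$. We may work in an odd dimension $d=2m+1$. Indeed, the formulas for $p$ and for the scalar IMQ kernel $k$ extend to one more dimension, and restriction to a hyperplane does not increase the RKHS norm.

Let $\varrho(x)=\min_i(w^2+|x-z_i|^2)^{1/2}$. There is $c_d>0$ such that every complex shift $y$ with $\max_l|y_l|\le c_d\varrho(x)$ changes each mixture component by a relative error of at most $1/2$. The same then holds for $p$. Cauchy's estimates for $\log p$ show that $f=\partial_j\log p$ satisfies $|\partial_i^lf|\le(l+1)!\,(c_d\varrho)^{-l-1}$. Since $\int\varrho^{-d-1}\le C/w$,
$$\|\partial_i^{m+l}f\|_{L^2(dx)}^2\le Cw^{-1}\big((m+l+1)!\big)^2(c_dw)^{-2l}. \tag{14}$$

Writing $k$ as a mixture of Gaussians gives
$$\hat k(\omega)=c\int_0^\infty t^{-(d+1)/2}e^{-t-|\omega|^2/(4t)}dt .$$
Restrict the integral to $[t_0,2t_0]$, where $t_0=\min\{|\omega|,|\omega|^2\}$. This shows that $\hat k\ge c|\omega|^{1-d}e^{-3|\omega|}$, so $1/\hat k\le C\sum_i\omega_i^{2m}\cosh(3\sqrt d\,\omega_i)$. By Plancherel's theorem, (14), and $(l!)^2\le(2l)!$,
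$$\int_{\omega\ne0}\frac{|\hat f|^2}{\hat k}\le C\sum_{i}\sum_{l\ge0}\frac{(9d)^l}{(2l)!}\|\partial_i^{m+l}f\|^2_{L^2(dx)}\le\frac Cw$$
for large $w$. Thus $f$ differs from an RKHS function of bounded norm by a distribution with spectrum in $\{0\}$, that is, by a polynomial. Both functions vanish at infinity, so the polynomial is zero. Hence $p_\theta\in\mathcal P_0$.

**Setting (ii).** Work in the coordinate $u=\operatorname{arsinh}x$, and let $m$ be the density of $u$. The kernel is the Green function of $(1-\partial_u^2)^2$, so $\|f\|^2=\int((1-\partial_u^2)f)^2du$. For $f\in C_c^\infty$,
$$f=L\,Df,\qquad Df:=m^{-1}(1-\partial_u^2)^2f\in C_c^\infty .$$
The score, taken with respect to $x$, is $s_p=(m'/m-\tanh u)/\cosh u$.

Suppose that $|m^{(l)}|\le C_lm$ for every $l$. Split $s_p=\sum_{i\in\mathbb Z}S_i$ using integer translates of a smooth, compactly supported partition of unity. Then $\|D^lS_i\|\le C_l'e^{-|i|}m(i)^{-l}$ for all $l\ge0$.

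For $l=\lceil r\rceil$, we have $S_i=L^rf_i$ with $f_i=L^{l-r}D^lS_i$. Hölder's inequality in the spectral decomposition of $L$ gives
$$\|f_i\|\le\|S_i\|^{1-r/l}\|D^lS_i\|^{r/l}\le Ce^{-|i|}m(i)^{-r}.$$
The source condition therefore holds whenever
$$\sum_{i\in\mathbb Z}e^{-|i|}m(i)^{-r}\le C. \tag{15}$$

Let $u_0=r\log(1/\lambda)$. In the coordinate $u$, take the two bumps to be standard Cauchy densities centered at $u_0$ and $u_0+1$. Take the background proportional to
$$\big(\cosh(u/(2r))+K\lambda^{-1}e^{2(u-u_0)/r}\big)^{-1},$$
where $K$ is a large constant and $\lambda\le1/K$. Its normalizing constant lies between positive bounds that depend only on $r$.

All three components satisfy the derivative condition uniformly, and hence so do their mixtures $m_\theta$. For $i\le u_0$, the background bounds the summand in (15) by $C(e^{-|i|/2}+e^{i-u_0})$. For $i>u_0$, the first bump bounds it by $Ce^{u_0-i}(1+(i-u_0)^2)^r$. So (15) holds uniformly.

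Let $\Lambda f$ be a small constant times $\int f\,dx$ over $u_0\le u\le u_0+1$. On this interval $m_\theta\ge c\lambda$ and $dx/du\le C\lambda^{-r}$, which gives the first part of (13). Up to the small constant factor, $\psi(\theta)$ equals
$$\log\frac{m_\theta(u_0+1)}{m_\theta(u_0)}-\log\frac{\cosh(u_0+1)}{\cosh u_0},$$
which is bounded. The background is at most $C\lambda/K$ on the interval. Hence the first ratio is $1/2+O(1/K)$ at $\theta=0$ and $1+O(1/K)$ at $\theta=\lambda$. This proves (13).

In both settings the scores, the RKHS functions and their divergences are bounded, so integration by parts is valid. ∎

## E. Technical Results

**Lemma E.1.** *Let probability measures $P_\alpha$ have uniformly bounded densities $1+u_\alpha$ with respect to $P$. Let $\mu$ be a finite signed measure of total mass zero, and put*
$$\chi^2=\iint\big(1+\langle u_\alpha,u_{\alpha'}\rangle_{L^2(P)}\big)^M\,d\mu(\alpha)\,d\mu(\alpha').$$
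*Every $P^{\otimes M}$-integrable statistic $A$ satisfies $|\int\mathbb E_\alpha A\,d\mu|\le\chi(\operatorname{Var}_PA)^{1/2}$. If $\chi=0$, the left side vanishes even when the variance is infinite.*

*Proof.* The variable $Y=\int\prod_m(1+u_\alpha(x^m))\,d\mu$ has $\mathbb E_PY=0$ and $\mathbb E_PY^2=\chi^2$. The integral in question equals $\mathbb E_P[AY]$, so Cauchy–Schwarz applies. If $\chi=0$, then $Y=0$ almost surely. ∎

**Lemma E.2.** *Let $0<\delta\le1$, $\lambda=\delta\Theta/(20n^2)$ and $S=\{0\}\cup[\lambda,\Theta]$. Suppose $\psi\in C(S)$ satisfies $|\psi|\le1$ and $|\psi(\lambda)-\psi(0)|\ge\delta$. Then some signed measure $\mu$ on $S$ has total variation $1$, annihilates all polynomials of degree at most $n$, and satisfies $\int\psi\,d\mu\ge\delta/4$.*

*Proof.* Suppose a polynomial $P$ of degree at most $n$ satisfies $|P-\psi|\le\delta/4$ on $S$, and let $H=\max_{[0,\Theta]}|P|$. By Markov's inequality $|P'|\le2n^2H/\Theta$, so $P$ varies by at most $\delta H/10$ on $[0,\lambda]$.

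Hence $H\le5/4+H/10$, which gives $H<2$ and $|P(\lambda)-P(0)|<\delta/5$. But the approximation forces $|P(\lambda)-P(0)|\ge\delta/2$, a contradiction.

So $\psi$ is at distance at least $\delta/4$ from these polynomials in $C(S)$. The Hahn–Banach and Riesz representation theorems give $\mu$. ∎
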